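# Learning from Clean and Noisy Data using Interleaved Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex learning when gradients come from two sources: a clean source that can be queried $m$ times and a noisy source that can be queried $n$ times. Song, Chaudhuri and Sarwate asked in which order the two should be used. For stochastic gradient descent with a prescribed learning rate, they found that one source should be finished before the other is started. We answer the question over all algorithms, for smooth objectives with a bounded derivative of order three or more. Logistic regression is one such objective.

We show that the minimax error is governed by the number of times the learner alternates between the sources. For strongly convex objectives with Lipschitz Hessian, any fixed number of exact gradients placed before and after the noisy data leaves the squared error at order $1/n$. One exact gradient placed in the middle reduces it to $n^{-3/2}$, and $j$ evenly spaced ones reduce it to $n^{-1-j/2}$. These exponents are optimal. For convex objectives we determine the minimax regret, up to logarithmic factors, in terms of both sample sizes, both noise levels and the number of alternations. The lower bounds hold for all randomized algorithms, including those that choose the order adaptively.

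## 1 Introduction

Training data is often pooled from sources of unequal quality. A few sites may release accurate gradients, while many others add noise to protect privacy. A small collection of expert labels may be supplemented by a large collection from a crowd. In such cases the learner must decide when to spend its accurate data.

Song, Chaudhuri and Sarwate (2014) modeled the two sources as gradient oracles with different noise levels. They showed on an example that, for stochastic gradient descent (SGD) with learning rate $c/t$, one of the two sequential orders is at least as good as every interleaving. Which one wins depends on $c$. This leaves open how much the order matters when the algorithm can be chosen freely.

If the sources are used only to average out noise, then their precisions add, and the pair is worth about as much as the better source alone. We show that a different use can be far more effective. A clean call gives the gradient at one point. Noisy calls made at some distance from that point give the curvature in the directions that matter next. Each kind of call supplies what the other needs, so the learner has to keep switching between them.

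**Main results.** Call a maximal sequence of consecutive noisy calls a *run*, and let $k$ be the number of runs. Both sequential orders have $k=1$. Assume that the $p$-th derivative of the gradient is bounded by $M$, where $p\ge2$. We address three questions.

*Should one source be finished before the other is started?* Not if the clean source is accurate. For strongly convex objectives and a fixed number of exact gradients, the minimax squared error is of order
$$n^{-1-(k-1)(1-1/p)}$$
(Theorem 1). The exponent depends on the number of runs and not on the number of exact gradients. The lower bound holds even for additive isotropic Gaussian noise.

*How much does alternation buy in general?* Consider convex $L$-smooth objectives with a minimizer of norm at most $R$, and let the noise levels be $\sigma_C\le\sigma_N$. Up to logarithmic factors, the minimax regret is
$$
\mathcal E=\frac{LR^2}{n^2}+\min\left\{LR^2,\ \frac{\sigma_NR}{\sqrt n},\ \frac{\sigma_CR}{\sqrt m}+\min\Big\{\frac{LR^2}{m^2},\frac{\Lambda R^2}{k^2}\Big\}\right\},
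\qquad
\Lambda=M^{1/p}\Big(\sigma_N\sqrt{\tfrac kn}\Big)^{1-1/p}
\tag{1}
$$
(Theorem 2). The term containing $\Lambda$ is new. It can be polynomially smaller than anything achievable with a sequential order.

*When is the noisy source worth using?* It can help even when the noisy data alone would give a much larger error than the clean data alone. With the clean calls spread evenly, the noisy data replaces the smoothness constant $L$ by $\Lambda$. It does not remove the statistical term $\sigma_CR/\sqrt m$. The gain therefore appears when clean calls are few but accurate, as with large batches or full gradients.

**Related Work.** Crammer, Kearns and Wortman (2005) studied the selection of data with variable label quality. Zhang et al. (2022) analyze step sizes for time-varying noise. Zhu et al. (2026) and Wen et al. (2026) optimize data schedules for SGD in quadratic models. The latter find that mixing sources can be optimal under a decaying learning rate. These scheduling results concern a given algorithm. For a single oracle, the optimal rate is due to Lan (2012).

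Mixed optimization (Mahdavi, Zhang and Jin, 2013) and variance reduction (Johnson and Zhang, 2013) also alternate full and stochastic gradients. They cancel noise by evaluating the same sample at two points. This is impossible in the present model, where every call has fresh noise. Agafonov et al. (2024) obtain a term analogous to $\Lambda R^2/k^2$ when an oracle supplies a whole inexact Hessian. We have only gradients, in arbitrarily high dimension. We know of no earlier tight tradeoff between two such gradient oracles in terms of the number of alternations.

Our algorithms build on three known ideas: finite differences with a tuned radius (Kiefer and Wolfowitz, 1952; Fabian, 1967), accelerated proximal extragradient steps (Monteiro and Svaiter, 2013; see also Kovalev et al., 2022), and recursive regularization (Allen-Zhu, 2018; Foster et al., 2019).

Our lower bounds start from the chain of Nesterov (2004). Random erasure of a link comes from Arjevani et al. (2023), and links of bounded slope from Woodworth et al. (2021). Arjevani and Shamir (2015) split a chain between two parties to force communication. Bounds on higher derivatives obstruct the usual extension of chain arguments to randomized algorithms (see Carmon et al., 2021), and quadratics have needed separate methods (Simchowitz, 2018; Chewi et al., 2023). We instead place an independent random rotation on every link. The resulting objective resembles the Feynman–Kitaev propagation Hamiltonian (Kitaev, Shen and Vyalyi, 2002).

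## 2 The Model

Fix an integer $p\ge2$ and constants $L,M,R>0$ and $\lambda\in[0,L)$. We minimize a function $f\in C^{p+1}(\mathbb R^d)$ that has a minimizer $w^*$ with $\|w^*\|\le R$ and satisfies
$$
\lambda I\preceq\nabla^2f(w)\preceq LI,
\qquad
\Big\|\frac{d^p}{dt^p}\nabla f(w+tu)\Big\|\le M
\tag{2}
$$
for all $w$, all $t$ and all unit vectors $u$. For $p=2$, the second condition says that the Hessian is $M$-Lipschitz. Regularized logistic regression with features of norm at most one satisfies (2) for every $p$, with $M$ depending only on $p$.

### 2.1 The Two-Oracle Model

The learner accesses $f$ through oracles $\mathcal G_C$ and $\mathcal G_N$. Every call uses fresh independent randomness, and
$$
\mathbb E\,\mathcal G_i(w)=\nabla f(w),\qquad
\mathbb E\|\mathcal G_i(w)-\nabla f(w)\|^2\le\sigma_i^2,\qquad i\in\{C,N\}.
$$
We assume $0\le\sigma_C\le\sigma_N$ and $\sigma_N>0$. This is the model of Song et al. with two changes. We bound the variance instead of the second moment, so that exact gradients are included. We also allow queries anywhere in $\mathbb R^d$.

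Both of their examples fit this model for the logistic loss. Their $\epsilon$-locally private oracle has variance at most $1+4(d^2+d)/\epsilon^2$. Their oracle for labels flipped with probability $\varsigma$ has variance at most $(1-2\varsigma)^{-2}$.

**Definition 1.** An *$(m,n,k)$-algorithm* makes at most $m$ clean calls and at most $n$ noisy calls, with at most $k$ runs, and returns a point $\hat w$. It knows the parameters, may be randomized, and may choose each point and each oracle adaptively. The *minimax* value of an error is the infimum over such algorithms of its worst expected value over all dimensions, objectives and oracles.

### 2.2 Anchored Gradient Estimates

Suppose we have stored a clean estimate $g_0$ of the gradient at a point $a$, which we call the *anchor*. To estimate $\nabla f(a+h)$ for small $h$, we query the noisy oracle farther along the same line and interpolate.

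Let $\rho=\sigma_N\sqrt{k/n}/\Lambda$, so that $M\rho^{p-1}=\Lambda$. Let $\ell_0,\dots,\ell_{p-1}$ be the Lagrange polynomials for the nodes $0,\dots,p-1$. With $t=\|h\|/\rho$, define $\hat g(0)=g_0$ and
$$
\hat g(h)=
\begin{cases}
\ell_0(t)g_0+\sum_{i=1}^{p-1}\ell_i(t)\,\mathcal G_N\big(a+i\rho\,h/\|h\|\big),&0<t<1,\\
\mathcal G_N(a+h),&t\ge1.
\end{cases}
$$
Each evaluation uses fewer than $p$ noisy calls.

**Lemma 1.** *Condition on $a$ and $g_0$. Let $\varepsilon=\|g_0-\nabla f(a)\|$ and $s^2=4^p\Lambda^2n/k$. For every $h$,*
$$
\|\mathbb E\hat g(h)-\nabla f(a+h)\|\le\varepsilon+\Lambda\|h\|,
\qquad
\mathbb E\|\hat g(h)-\mathbb E\hat g(h)\|^2\le s^2\|h\|^2.
\tag{3}
$$

The proof is in Appendix A.2. The point of the lemma is that the noise now shrinks with the distance to the anchor, although no sample is used twice.

## 3 The rate depends on the number of runs

In this section $\lambda>0$. Algorithm 1 runs SGD and takes a new anchor between consecutive runs. Put
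$$G^2=12L^2+2s^2,\qquad t_0=8G^2/\lambda^2,\qquad T=\lfloor n/(kp)\rfloor.$$

**Algorithm 1: Anchored SGD**

1. Starting at $0$, take $T$ steps of SGD with $\mathcal G_N$ and learning rate $4/(\lambda(t+8L^2/\lambda^2))$. Call the result $a_1$.
2. For $i=1,\dots,k-1$:
   - Take the anchor $a_i$, with $g_0=\mathcal G_C(a_i)$, and set $w_0=a_i$.
   - For $0\le t<T$, set $w_{t+1}=w_t-\eta_t\hat g(w_t-a_i)$, where $\eta_t=4/(\lambda(t+t_0))$.
   - Set $a_{i+1}=w_T$.
3. Return $a_k$.

**Theorem 1.** *Fix $p,L,M,R,\sigma_N$ and $\lambda>0$, and integers $m\ge1$ and $1\le k\le m+1$. For all sufficiently large $n$, the minimax value of $\|\hat w-w^*\|^2$ is*
$$
\Theta\Big(n^{-1-(k-1)(1-1/p)}+\min\{\sigma_C^2,\,1/n\}\Big),
$$
*with constants independent of $n$ and $\sigma_C$. The lower bound holds even when all noise is additive, isotropic and Gaussian.*

*Proof.* We prove the upper bound here and the lower bound in Appendix A.4. Take $n$ large enough that $\Lambda\le\lambda/4$.

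Consider one anchored run, conditionally on $a_i$ and $g_0$. Let $r=\|a_i-w^*\|$ and $e_t=\|w_t-w^*\|$, so that $\|w_t-a_i\|\le r+e_t$. Given $w_t$, Lemma 1 and strong convexity imply
$$
2\langle\mathbb E\hat g,w_t-w^*\rangle\ge\tfrac32\lambda e_t^2-2(\varepsilon+\Lambda r)e_t\ge\lambda e_t^2-\tfrac2\lambda(\varepsilon+\Lambda r)^2,
$$
$$
\mathbb E\|\hat g\|^2\le\big((L+\Lambda)e_t+\Lambda r+\varepsilon\big)^2+s^2(r+e_t)^2\le G^2(e_t^2+r^2)+3\varepsilon^2.
$$
The learning rate satisfies $\eta_tG^2\le\lambda/2$ and $3\eta_t\le1/\lambda$. With $u=t+t_0$ and $B=6(\varepsilon+\Lambda r)^2/\lambda^2$, we obtain
$$
\mathbb Ee_{t+1}^2\le\Big(1-\frac2u\Big)\mathbb Ee_t^2+\frac{2B}u+\frac{2t_0r^2}{u^2}.
$$
Since $(u-1)/u^2\le1/(u+1)$, induction gives $\mathbb Ee_t^2\le B+2t_0r^2/(t+t_0)$. Taking $t=T$ and removing the conditioning,
$$
\mathbb E\|a_{i+1}-w^*\|^2\le\frac{C_p}{\lambda^2}\Big[\Big(\Lambda^2+\frac{L^2k}n\Big)\mathbb E\|a_i-w^*\|^2+\sigma_C^2\Big].
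\tag{4}
$$
The factor in parentheses is $O(n^{-(1-1/p)})$.

In the first run the recursion is $\mathbb Ee_{t+1}^2\le(1-2/u)\mathbb Ee_t^2+16\sigma_N^2/(\lambda u)^2$, with $u=t+8L^2/\lambda^2$. The same induction gives $\mathbb E\|a_1-w^*\|^2=O(1/n)$. Applying (4) $k-1$ times gives the error $O(n^{-1-(k-1)(1-1/p)}+\sigma_C^2)$. If $\sigma_C^2>1/n$, we return $a_1$ instead. ∎

For logistic regression, $p$ can be taken as large as we like. One exact gradient in the middle of the noisy data then gives squared error $O(n^{-2+\delta})$ for every $\delta>0$.

## 4 Adapting acceleration to two sources

We now take $\lambda=0$ and allow $m$ and $k$ to grow. Each run approximately solves one proximal problem. Clean gradients serve as anchors, and they also update the momentum, so that the bias of $\hat g$ does not accumulate across runs.

### 4.1 Algorithm description

In this section and Appendix A.3, let
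$$
J=\lceil2\log_2n\rceil+1,\qquad T=\Big\lfloor\frac n{kpJ}\Big\rfloor,\qquad \alpha=\frac{80J}T,
$$
$$
\nu^2=\Lambda^2+\alpha s^2,\qquad \gamma=4\alpha^2L+256J\nu+\frac{k^2\sigma_C}{R\sqrt m}.
$$
We use these algorithms only when $T\ge160J$, so that $\alpha\le1/2$. Write $\bar{\mathcal G}_C$ for the average of $\lfloor m/k\rfloor$ clean calls.

**Algorithm 2: Interleaved acceleration**

1. Set $K=\lceil k/2\rceil$, $w_0=z_0=0$, $\beta_i=i/(2\gamma)$ and $A_i=i(i+1)/(4\gamma)$.
2. For $i=1,\dots,K$:
   - Take the anchor $a_i=(A_{i-1}w_{i-1}+\beta_iz_{i-1})/A_i$, with $g_0=\bar{\mathcal G}_C(a_i)$.
   - Obtain $h_i$ from Algorithm 3 and set $w_i=a_i+h_i$.
   - If $i<K$, set $z_i=z_{i-1}-\beta_i\bar{\mathcal G}_C(w_i)$.
3. Return $w_K$.

**Algorithm 3: One noisy run with anchor $a$**

1. Set $\phi_0(h)=f(a+h)+\frac\gamma2\|h\|^2$, $\mu_j=2^j\gamma$ and $\hat h_{-1}=0$.
2. For $j=0,\dots,J-1$:
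   - Start from $x=z=\hat h_{j-1}$ and repeat the following updates $T$ times, in order:
$$
y\leftarrow\frac{x+\alpha z}{1+\alpha},\qquad z\leftarrow(1-\alpha)z+\alpha y-\frac\alpha{\mu_j}\tilde g(y),\qquad x\leftarrow(1-\alpha)x+\alpha z.
\tag{5}
$$
   Here $\tilde g(y)$ is $\hat g(y)$ plus the gradient of the known quadratic terms of $\phi_j$.
   - Set $\hat h_j=z$ and $\phi_{j+1}(h)=\phi_j(h)+\frac{\mu_j}2\|h-\hat h_j\|^2$.
3. Return $\hat h_{J-1}$.

Algorithm 2 uses $2K-1\le k$ clean batches, at most $K$ runs and at most $KJTp\le n$ noisy calls. It is therefore an $(m,n,k)$-algorithm.

### 4.2 Regret Bounds

**Theorem 2.** *Let $\lambda=0$, $n\ge2$ and $1\le k\le m\le n$, and define $\mathcal E$ by (1). The minimax value of the regret $f(\hat w)-f(w^*)$ lies between*
$$c_p\,\mathcal E\qquad\text{and}\qquad C_p(\log n)^4\,\mathcal E,$$
*where $c_p,C_p>0$ depend only on $p$.*

*Proof (Sketch).* By (3), one run determines the gradient at $a+h$ to within roughly $\varepsilon+\Lambda\|h\|$. This suffices to solve a proximal problem with parameter $\gamma\gtrsim\Lambda$ to constant relative accuracy. Acceleration over $K$ such steps gives regret $O(\gamma R^2/k^2)$. The remaining terms of (1) are attained with one source alone. The full proof of the upper bound is in Appendix A.3, and that of the lower bound is in Appendix A.4. ∎

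For example, take $L=M=R=\sigma_N=1$, $\sigma_C=0$ and $m=n^{1/4}$. Every algorithm that uses a sequential order has worst-case regret $\Omega(n^{-1/2})$. With $k=m$, the regret is $\tilde\Theta(n^{-11/16})$ for $p=2$, and the exponent tends to $7/8$ as $p$ grows.

An algorithm with no restriction on its order has at most $m+1$ runs. The lower bound for $(m+1,n+1,m+1)$ thus shows that $k=m$ is optimal among all orders, up to the logarithmic factor. Letting $M\to\infty$ shows that a bound on higher derivatives is necessary for the gain in (1).

## 5 Lower Bounds

Both lower bounds use a chain with two kinds of links. Long stretches of *stiff* links need many calls, so they must mostly be crossed with noisy data. *Weak* links exert so little force that they must mostly be crossed with clean data.

**The objective.** Write $w=(x_1,\dots,x_N)$ with $x_j\in\mathbb R^D$. Let $Q_1,\dots,Q_N$ be independent uniformly random orthogonal matrices. Fix a unit vector $u_0$ and let $u_j=Q_ju_{j-1}$. Give node $j$ a mass $\pi_j>0$, and put $y_j=x_j/\sqrt{\pi_j}$ and $y_0=r_0u_0$ for some $r_0>0$. Define
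$$
f(w)=\frac\lambda2\|w\|^2+\sum_{j=1}^N\psi_j\big(\|y_j-Q_jy_{j-1}\|\big).
\tag{6}
$$
A stiff link has $\psi_j(t)=ct^2/2$. A weak link joins two nodes of equal mass and has $\psi_j(t)=H(\sqrt{\pi_j}\,t)$, where
$$
H(t)=\frac{b^2}\kappa\Big(\sqrt{1+\kappa^2t^2/b^2}-1\Big).
$$
The parameters $c,b,\kappa>0$ are chosen later. Link 1 is stiff, and no two weak links are adjacent.

Let $\Delta_j=Q_j^\top y_j-y_{j-1}$ and $F_j=\pi_j^{-1/2}\psi_j'(\|\Delta_j\|)\Delta_j/\|\Delta_j\|$, with $F_j=0$ if $\Delta_j=0$. Then
$$
\nabla_{x_j}f=\lambda x_j+Q_jF_j-\sqrt{\pi_{j+1}/\pi_j}\,F_{j+1},
\tag{7}
$$
where the last term is absent for $j=N$. On a weak link, $\|F_j\|\le b$ at every query point.

**The oracles.** The clean oracle is exact. Put $\iota^2=\sigma_N^2/(2N)$. We use two noisy oracles.

- The *Gaussian oracle* adds independent $\mathcal N(0,\iota^2I/D)$ noise to every block.
- The *erasure oracle* adds the same noise. It also draws $\xi\sim\mathrm{Bernoulli}(q)$, where $q=\min\{1,2b^2/\sigma_N^2\}$. It multiplies the term $Q_jF_j$ in (7) by $\xi/q$ for the largest weak $j$, if any, that satisfies
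$$
|\langle F_j,u_{j-1}\rangle|>b\,\delta_j,\qquad \delta_j=\big(2(1+b/\iota)^n\big)^{j-N-1}.
\tag{8}
$$

Both oracles are unbiased, have variance at most $\sigma_N^2$, and keep no memory.

**The token.** To measure progress, place a token at node $0$. A clean call moves it across the next link. A noisy call moves it across the next link if that link is stiff, or if the erasure oracle draws $\xi=1$. Otherwise the token stays.

**Lemma 2.** *Use either the erasure oracle, or the Gaussian oracle with $nb^2\le\iota^2/4$. Consider any algorithm with at most $m$ clean and $n$ noisy calls, and let $\hat x_N$ be the last block of its output. With probability tending to one as $D\to\infty$, uniformly over algorithms, either the token reaches node $N$ or*
$$
\|\hat x_N-\theta u_N\|\ge\theta/2\qquad\text{for every }\theta\ge0.
$$

*Proof.* Write $o(1)$ for terms that tend to zero in probability as $D\to\infty$, uniformly over algorithms.

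We answer the queries with a simulator that accesses $Q_j$ only through products $Q_jv$ and $Q_j^\top v$. Let $V_j$ be the subspace on which the products computed so far determine $Q_j$. Given the simulator's history, the matrices $Q_j$ are independent, and $Q_j$ is a uniformly random isometry from $V_j^\perp$ onto $(Q_jV_j)^\perp$. This follows by induction from the invariance of Haar measure.

When the token is at node $K<N$, the simulator knows $u_0,\dots,u_K$. It treats a query in three steps.

1. It computes $Q_j^\top y_j$ for every $j$. This determines every $F_j$.
2. For a clean call it sets $v_j=F_j$. For a noisy call it sets $v_j=\chi_jF_j+Z_j$, with fresh $Z_j\sim\mathcal N(0,\iota^2I/D)$. Here $\chi_j=1$, except that for the erasure oracle $\chi_j=\xi/q$ at the largest weak $j\le K+1$ satisfying (8).
3. It computes $Q_jv_j$ for $j\ne K+1$, then $Q_{K+1}u_K$ if the token moves, and finally $Q_{K+1}v_{K+1}$. It answers with (7), replacing $Q_jF_j$ by $Q_jv_j$.

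Given the matrices, the vectors $Q_jZ_j$ have the correct noise law. So the simulation agrees with the true oracle until some weak $j\ge K+2$ satisfies (8). We stop if the token reaches $N$. At all times $\dim V_j\le2(m+n)+1$.

Let $P$ be the orthogonal projection onto $V_{K+1}$ and put $\omega=\|Pu_K\|$. Initially $\omega=0$. We have $u_{K+1}=Q_{K+1}Pu_K+\zeta$, where $\zeta$ is conditionally uniform on a sphere of radius at most one in $(Q_{K+1}V_{K+1})^\perp$. Moreover, $\zeta$ is conditionally independent of $Q_{K+2},\dots,Q_N$. Hence, for every subspace $U$ of bounded dimension determined by the history,
$$
\|P_Uu_j\|\le\omega+o(1)\qquad\text{for all }j>K.
\tag{9}
$$
Indeed, the contribution of $\zeta$ has expected squared norm $O(\dim U/D)$.

The quantity $\omega$ changes in three ways.

*Step 1.* The space $V_{K+1}$ gains at most a direction $Q_{K+1}^\top e$, where $e$ is a known unit vector orthogonal to $Q_{K+1}V_{K+1}$. Thus $\omega^2$ increases by $\langle e,\zeta\rangle^2=o(1)$.

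*The token moves.* The new value is $\|P_{V_{K+2}}u_{K+1}\|$, and $V_{K+2}$ is determined before $u_{K+1}$ is computed. By (9), the new value is at most $\omega+o(1)$.

*The token stays.* Then the call is noisy, link $K+1$ is weak and $\chi_{K+1}\in\{0,1\}$. Dropping the index $K+1$, the increase in $\omega^2$ is
$$
\frac{\langle(I-P)v,u_K\rangle^2}{\|(I-P)v\|^2}\le\frac{\langle(I-P)\chi F,u_K\rangle^2}{\iota^2}+o(1).
\tag{10}
$$
Here we used that $\|F\|\le b$, that $\|(I-P)Z\|^2=\iota^2+o(1)$, and that $Z$ has inner product $o(1)$ with any bounded vector fixed before it is drawn.

For the Gaussian oracle, (10) is at most $b^2/\iota^2+o(1)$. Summing over the $n$ noisy calls gives $\omega\le1/2+o(1)$ throughout.

For the erasure oracle, the token stays only if $\xi=0$. Then either $\chi=0$, or (8) fails at link $K+1$. In both cases $|\langle(I-P)\chi F,u_K\rangle|\le b(\delta_{K+1}+\omega)$. So $\omega+\delta_{K+1}$ grows by a factor of at most $1+b/\iota$, up to $o(1)$. The thresholds increase with $j$, so after $t\le n$ noisy calls
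$$
\omega\le\big((1+b/\iota)^t-1\big)\delta_{K+1}+o(1)\le\tfrac12\delta_{K+2}+o(1).
$$
By (9), with probability tending to one no weak $j\ge K+2$ ever satisfies (8), and the simulation is faithful. Since $\delta_{N+1}=1$, we again have $\omega\le1/2+o(1)$.

Finally, apply (9) to the line spanned by $\hat x_N$. The distance from $\theta u_N$ to this line is at least $\theta(\sqrt3/2-o(1))$. ∎

## 6 Conclusion

We determined how the order of clean and noisy data affects the best achievable error for objectives with bounded higher derivatives. When the clean source is accurate, the noisy source is useful as a measurement of curvature. That measurement must be repeated after each new clean gradient, and sequential orders can lose polynomial factors as a result.

Several questions remain. Theorem 2 has a logarithmic gap. Its lower bound uses noise that depends on the query, and isotropic noise may allow a better dependence on $k$. Both lower bounds require large dimension and concern the whole class (2), so particular losses may be easier. It would also be interesting to treat more than two sources.

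## A Appendix

### A.1 Mathematical miscellany

**One oracle.** We use the following result of Lan (2012) and Ghadimi and Lan (2012). Let $f$ be convex and $L$-smooth on $\mathbb R^d$, with a minimizer of norm at most $R$. With $t$ calls to an unbiased oracle of variance at most $\sigma^2$, accelerated SGD has expected regret at most $C(LR^2/t^2+\sigma R/\sqrt t)$, where $C$ is universal.

**Weak links.** For $t\ge0$ and $0\le\theta\le b$,
$$
H(t)\ge\theta t-\theta^2/\kappa,\qquad H'(t)\ge\min\{b,\kappa t\}/\sqrt2.
\tag{11}
$$
The first inequality follows from $\sqrt{1+x^2}\ge\sqrt{1-y^2}+xy\ge1-y^2+xy$ for $0\le y\le1$. The second follows by differentiation.

The function $v\mapsto H(\|v\|)$ is convex, with Hessian at most $\kappa I$. The $p$-th derivative of its gradient along a unit direction has norm $O_p(\kappa^p/b^{p-1})$ in every dimension. To see this, restrict to the plane spanned by the point and the direction. There $\sqrt{1+\|v\|^2}$ is the norm of $(1,v)\in\mathbb R^3$, and all derivatives of the norm are bounded outside the unit ball.

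Weak links share no nodes, and all other terms of (6) are quadratic. So there is $c_p'>0$ such that (6) satisfies the second condition in (2) whenever
$$
\kappa\le c_p'M^{1/p}b^{1-1/p}.
\tag{12}
$$

**A two-point bound.** Let $\sigma_C>0$ and $\tau=m/\sigma_C^2+n/\sigma_N^2$. Consider $f_\pm(w)=\frac\mu2(w\mp r)^2$ on $\mathbb R$, with Gaussian oracle noise. The Kullback–Leibler divergence between the two transcripts is at most $2\mu^2r^2\tau$. If $\mu r\le1/(2\sqrt\tau)$, Pinsker's inequality bounds their total variation distance by $1/2$. For one of the two signs,
$$
\mathbb E(\hat w-w^*)^2\ge r^2/4.
\tag{13}
$$

### A.2 Details from Section 2

*Proof (of Lemma 1).* If $\|h\|\ge\rho$, the estimate is unbiased and has variance at most $\sigma_N^2\le\sigma_N^2\|h\|^2/\rho^2$.

Otherwise $0\le t<1$. Then $0\le\ell_0(t)\le1$, and $|\ell_i(t)|\le t\binom{p-1}i$ for $i\ge1$. So the variance is at most $4^p\sigma_N^2\|h\|^2/\rho^2=s^2\|h\|^2$.

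For the bias, apply the Lagrange remainder formula to $t\mapsto\langle v,\nabla f(a+t\rho h/\|h\|)\rangle$ for each unit vector $v$. The interpolation error is at most
$$
\frac{M\rho^p}{p!}\prod_{i=0}^{p-1}|t-i|\le M\rho^pt=\Lambda\|h\|.
$$
The error in $g_0$ adds at most $\varepsilon$. ∎

### A.3 Proofs from Section 4

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. We first analyze one stage of Algorithm 3.

**Lemma 3.** *Let $\phi$ be $\mu$-strongly convex and $(L+\mu)$-smooth, with $\mu\ge\gamma$ and minimizer $h^*$. Suppose $\tilde g$ estimates $\nabla\phi$ with the bias and variance bounds in (3). After $T$ steps of (5), with $\mu$ in place of $\mu_j$ and a fixed start $h$,*
$$
\mu\|z-h^*\|_{L^2}\le e^{-9J}\mu\|h-h^*\|+8(\varepsilon+\nu\|h^*\|).
$$

*Proof.* Let $\Phi=\phi(x)-\phi(h^*)+\frac\mu2\|z-h^*\|^2$, and mark updated values with $+$. Put $g=\nabla\phi(y)$, $e=\tilde g(y)-g$ and $v=(1-\alpha)z+\alpha y-h^*$. The updates give
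$$
x^+=y-\frac{\alpha^2}\mu\tilde g,\qquad z^+-h^*=v-\frac\alpha\mu\tilde g,\qquad \alpha v=\alpha(y-h^*)+(1-\alpha)(y-x).
$$
Our parameters satisfy $\alpha^2(L+\mu)\le\mu/2$. By smoothness,
$$
\Phi^+\le\Big[\phi(y)-\phi(h^*)-\alpha\langle g,v\rangle+\frac\mu2\|v\|^2\Big]-\alpha\langle e,v\rangle+\frac{\alpha^2}\mu\Big(\langle e,\tilde g\rangle-\frac14\|\tilde g\|^2\Big).
$$
The last parenthesis is at most $\|e\|^2$. The bracket is at most $(1-\alpha)\Phi$, by convexity between $y$ and $x$, strong convexity between $y$ and $h^*$, and convexity of the squared norm.

Both $\|v\|^2$ and $\|y-h^*\|^2$ are at most $2\Phi/\mu$. With $B=\varepsilon+\Lambda\|y\|$, this gives $B\|v\|\le\Phi/2+B^2/\mu$. Conditionally on the past,
$$
\mathbb E\Phi^+\le\Big(1-\frac\alpha2\Big)\Phi+\frac\alpha\mu\big(2B^2+\alpha s^2\|y\|^2\big)\le\Big(1-\frac\alpha2\Big)\Phi+\frac{4\alpha}\mu\big(\varepsilon^2+\nu^2\|y\|^2\big).
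$$
Since $\|y\|^2\le2\|h^*\|^2+4\Phi/\mu$ and $\nu\le\mu/8$,
$$
\mathbb E\Phi^+\le\Big(1-\frac\alpha4\Big)\Phi+\frac{8\alpha}\mu\big(\varepsilon^2+\nu^2\|h^*\|^2\big).
$$
Initially $\Phi\le\frac12(L+2\mu)\|h-h^*\|^2$. Iterating gives
$$
\mu^2\mathbb E\|z-h^*\|^2\le(2+L/\mu)e^{-20J}\mu^2\|h-h^*\|^2+64(\varepsilon^2+\nu^2\|h^*\|^2).
$$
Finally $\gamma\ge L/n^2$, so $2+L/\mu\le2^J$. Taking square roots completes the proof. ∎

**Lemma 4.** *Given the anchor and $g_0$, the output $h$ of Algorithm 3 satisfies*
$$
\mathbb E\|\nabla f(a+h)+\gamma h\|^2\le\gamma^2\mathbb E\|h\|^2+3700J^2\varepsilon^2.
$$

*Proof.* Each $\phi_j$ is $\mu_j$-strongly convex and $(L+\mu_j)$-smooth. Let $h_j^*$ be its minimizer. Put $d_j=\|\hat h_j-h_j^*\|$, $D_j=\mu_j\|d_j\|_{L^2}$ and $r=\|h_0^*\|$.

The point $h_{j+1}^*$ is a proximal point of $\phi_j$ at $\hat h_j$. By firm nonexpansiveness, it is within $d_j$ of both $\hat h_j$ and $h_j^*$. Lemma 3 therefore gives $D_0\le e^{-9J}\gamma r+8(\varepsilon+\nu r)$ and, for $j\ge1$,
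$$
D_j\le2e^{-9J}D_{j-1}+8\varepsilon+8\nu\Big(r+\sum_{i<j}\frac{D_i}{\mu_i}\Big).
$$
We have $\sum_i1/\mu_i\le2/\gamma$ and $2e^{-9J}+16\nu/\gamma\le1/2$. By induction,
$$D_j\le\bar D:=2e^{-9J}\gamma r+16(\varepsilon+\nu r)\qquad\text{for all }j.$$

Let $I=J-1$. Optimality of $h_I^*$ gives $\nabla\phi_0(h_I^*)=\sum_{j<I}\mu_j(\hat h_j-h_I^*)$. Also $\|\hat h_j-h_I^*\|\le\sum_{j\le i<I}d_i$. Hence $\|\nabla\phi_0(h_I^*)\|\le2\sum_{i<I}\mu_id_i$. Since $\mu_I\ge n^2\gamma\ge L$, moving from $h_I^*$ to $h=\hat h_I$ changes this gradient by at most $2\mu_Id_I$. Thus
$$
\|\nabla\phi_0(h)\|_{L^2}\le2J\bar D\le\gamma r/4+32J\varepsilon.
$$
Strong convexity gives $\gamma r\le\gamma\|h\|+\|\nabla\phi_0(h)\|$. Substituting and rearranging,
$$\|\nabla\phi_0(h)\|_{L^2}\le\tfrac\gamma3\|h\|_{L^2}+43J\varepsilon.$$
Squaring proves the lemma. ∎

*Proof (of the upper bound in Theorem 2).* A clean batch has variance at most $v=2k\sigma_C^2/m$. For the analysis, define $z_K$ by the same rule as the other $z_i$. Let
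$$\Psi_i=A_i\big(f(w_i)-f(w^*)\big)+\tfrac12\|z_i-w^*\|^2,\qquad g_i=\nabla f(w_i).$$
Since $A_i=A_{i-1}+\beta_i$, convexity shows that the first term of $\Psi_i$ exceeds that of $\Psi_{i-1}$ by at most
$$A_i\langle g_i,h_i\rangle+\beta_i\langle g_i,z_{i-1}-w^*\rangle.$$
Expand the second term and use $\beta_i^2\le A_i/\gamma$. By Lemma 4 and $\mathbb E\varepsilon^2\le v$,
$$
\mathbb E\Psi_i-\mathbb E\Psi_{i-1}\le\frac{A_i}{2\gamma}\Big(\mathbb E\|g_i+\gamma h_i\|^2-\gamma^2\mathbb E\|h_i\|^2+v\Big)=O\Big(\frac{A_iJ^2v}\gamma\Big).
$$
Sum over $i$ and divide by $A_K$. Since $\alpha=O_p(J^2k/n)$ and $\nu=O_p(J\Lambda)$,
$$
\mathbb Ef(w_K)-f(w^*)=O\Big(\frac{\gamma R^2}{k^2}+\frac{J^2k^2\sigma_C^2}{m\gamma}\Big)
=O_p\Big(\frac{J^4LR^2}{n^2}+\frac{J^2\Lambda R^2}{k^2}+\frac{J^2\sigma_CR}{\sqrt m}\Big).
$$

If $T<160J$, then $m\ge k=\Omega_p(n/J^2)$. In that case accelerated SGD on the clean oracle already satisfies this bound.

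To obtain (1), choose in advance the best guarantee among four options: Algorithm 2, accelerated SGD on $\mathcal G_C$, accelerated SGD on $\mathcal G_N$, and the output $0$. ∎

### A.4 Proofs from Section 5

In each proof we take $D$ large. A lower bound on the average over the matrices $Q_j$ gives the same bound for some fixed choice of them.

*Proof (of the lower bound in Theorem 1).* The term $\min\{\sigma_C^2,1/n\}$ follows from (13) with $\mu=\lambda$ and $r=\min\{R,1/(2\lambda\sqrt\tau)\}$.

For the other term, take $k+1$ stretches of $m+1$ stiff links, separated by $k$ weak links. Then $N$ does not depend on $n$. Use the Gaussian oracle and set
$$
\pi_j=1,\qquad r_0=\frac R{\sqrt N},\qquad c=\frac{L-\lambda}4,\qquad b=\frac\iota{2\sqrt n},\qquad \kappa=c_p'M^{1/p}b^{1-1/p}.
$$
For large $n$ we have $\kappa\le c$. The links then contribute at most $4cI$ to the Hessian, so (2) holds.

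The token needs a noisy call in each stiff stretch and a clean call at each weak link. Reaching node $N$ would take $k+1$ runs, so it never does.

Replacing every $x_j$ by its projection onto $u_j$ increases no term of (6). The unique minimizer therefore has the form $x_j=\theta_ju_j$. With $\theta_0=r_0$, summing the optimality conditions gives
$$
\psi_j'(\theta_{j-1}-\theta_j)=\lambda\sum_{i\ge j}\theta_i.
$$
If $\theta_N\le0$, backward induction would give $\theta_0\le0$. Hence $\theta_0>\theta_1>\dots>\theta_N>0$, and in particular $\|w^*\|\le R$.

For each $j$, either $\theta_j\ge\theta_{j-1}/2$ or $\lambda N\theta_j\ge\psi_j'(\theta_{j-1}/2)$. By (11), up to constants independent of $n$,
$$
\theta_j\gtrsim\theta_{j-1}\ \text{ on a stiff link},\qquad\theta_j\gtrsim\min\{b,\kappa\theta_{j-1}\}\ \text{ on a weak link}.
$$
Since $b\ll\kappa\ll1$, the $k$ weak links give $\theta_N\gtrsim b\kappa^{k-1}$. By Lemma 2, the expected squared error is at least
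$$\theta_N^2/8\gtrsim n^{-1-(k-1)(1-1/p)}.$$
∎

*Proof (of the lower bound in Theorem 2).* The quantity $\mathcal E$ is at most the sum of
$$
\mathcal E_1=\min\Big\{LR^2,\frac{\sigma_NR}{\sqrt n},\frac{\sigma_CR}{\sqrt m}\Big\},\qquad
\mathcal E_2=\frac{LR^2}{n^2},\qquad
\mathcal E_3=\min\Big\{\frac{\sigma_NR}{\sqrt n},\frac{LR^2}{m^2},\frac{\Lambda R^2}{k^2}\Big\}.
$$
It suffices to prove each of these as a lower bound. The first follows from (13) with $r=R$ and $\mu=\min\{L,1/(2R\sqrt\tau)\}$.

For the other two, use (6) with $\lambda=0$, $r_0=R$ and $\sum_j\pi_j\le1$. The minimum is zero. It is attained at $y_j=Ru_j$, which corresponds to $\|w^*\|\le R$. Whenever the output satisfies the inequality in Lemma 2, the triangle inequality gives
$$
\sum_j\|\Delta_j\|\ge\|y_N-Ru_N\|\ge R/2.
\tag{14}
$$

For $\mathcal E_2$, take $N=m+n+1$ stiff links and no weak ones, with $\pi_j=1/N$ and $c=L/(4N)$. Then (2) holds and the token cannot reach $N$. By (14) and Cauchy–Schwarz, $f(\hat w)\ge LR^2/(32N^2)$, and $N\le3n$.

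For $\mathcal E_3$, take $S=11k$ consecutive units. Each unit consists of $\ell=\lceil m/k\rceil$ stiff links followed by one weak link. Give the endpoints of the weak links mass $1/(3S)$, and all other nodes mass $1/(3S\ell)$. The total mass is at most one. Use the erasure oracle and set
$$
c=\frac L{24S\ell},\qquad b=\sigma_N\sqrt{k/n},\qquad\kappa=\min\{L/4,\ c_p'\Lambda\}.
$$
The stiff links contribute at most $4c\cdot3S\ell=L/2$ to the norm of the Hessian. The weak links contribute at most $2\kappa\le L/2$. Together with (12), this verifies (2).

The expected number of draws with $\xi=1$ is at most $nq\le2k$. With probability at least $3/4$, there are at most $8k$ of them. On this event, every unit that the token crosses is of one of three types.

- Its weak link is crossed by a noisy call. There are at most $8k$ such units.
- All its stiff links are crossed by clean calls. There are at most $m/\ell\le k$ such units.
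- One of its stiff links is crossed by a noisy call, and its weak link by a clean call. A run then ends while the token is in this unit, so there are at most $k$ such units.

Since $10k<S$, the token does not reach $N$. By Lemma 2, inequality (14) holds with probability at least $1/2$.

Let $0\le\theta\le b/\sqrt{3S}=\sigma_N/\sqrt{33n}$. A stiff link satisfies $\psi_j(t)\ge\theta t-12S\ell\theta^2/L$. By (11), a weak link satisfies $\psi_j(t)\ge\theta t-3S\theta^2/\kappa$. Summing over the links and using (14),
$$
f(\hat w)\ge\frac{\theta R}2-\theta^2W,\qquad W=\frac{12(S\ell)^2}L+\frac{3S^2}\kappa=O_p\Big(\frac{m^2}L+\frac{k^2}\Lambda\Big).
$$
The choice $\theta=\min\{\sigma_N/\sqrt{33n},\ R/(4W)\}$ gives $f(\hat w)\ge\theta R/4=\Omega_p(\mathcal E_3)$. ∎

## References

- A. Agafonov, D. Kamzolov, A. Gasnikov, A. Kavis, K. Antonakopoulos, V. Cevher and M. Takáč. Advancing the lower bounds: an accelerated, stochastic, second-order method with optimal adaptation to inexactness. ICLR, 2024.
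- Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS, 2018.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.
- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
- Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points II. Mathematical Programming, 2021.
- S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. FOCS, 2023.
- K. Crammer, M. Kearns and J. Wortman. Learning from data of variable quality. NeurIPS, 2005.
- V. Fabian. Stochastic approximation of minima with improved asymptotic speed. Annals of Mathematical Statistics, 1967.
- D. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan and B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. COLT, 2019.
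- S. Ghadimi and G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization I. SIAM Journal on Optimization, 2012.
- R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.
- J. Kiefer and J. Wolfowitz. Stochastic estimation of the maximum of a regression function. Annals of Mathematical Statistics, 1952.
- A. Kitaev, A. Shen and M. Vyalyi. *Classical and Quantum Computation*. AMS, 2002.
- D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov and G. Scutari. Optimal gradient sliding and its application to distributed optimization under similarity. NeurIPS, 2022.
- G. Lan. An optimal method for stochastic composite optimization. Mathematical Programming, 2012.
- M. Mahdavi, L. Zhang and R. Jin. Mixed optimization for smooth functions. NeurIPS, 2013.
- R. Monteiro and B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM Journal on Optimization, 2013.
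- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- M. Simchowitz. On the randomized complexity of minimizing a convex quadratic function. arXiv preprint, 2018.
- S. Song, K. Chaudhuri and A. Sarwate. Learning from data with heterogeneous noise using SGD. arXiv:1412.5617, 2014.
- H. Wen, K. Luo, T. Yan, W. Chen and K. Lyu. Data schedules and learning rate schedules should be designed together. arXiv:2610.29348, 2026.
- B. Woodworth, B. Bullins, O. Shamir and N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. COLT, 2021.
- J. Zhang, H. Lin, S. Das, S. Sra and A. Jadbabaie. Beyond worst-case analysis in stochastic approximation: moment estimation improves instance complexity. ICML, 2022.
- Z. Zhu, X. Wang, S. Wu, J. Fu and X. Liu. How should LLMs consume high-quality data? Optimal data scheduling via quality-aware functional scaling laws. arXiv:2605.25698, 2026.
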